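# A Short Proof of Size Control for Weak-Instrument Robust Tests in Two-Sample Summary-Data Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) studies often test an exposure effect using weak genetic instruments and summary statistics from two samples. Wang and Kang (2019) showed that summary-data versions of the Anderson-Rubin, Kleibergen, and conditional likelihood ratio tests have correct asymptotic size in this setting. We give a short, self-contained proof of their theorem. The three statistics solve one monotone equation at three values of a parameter. Their p-values therefore come from one continuous function, and a single limit argument handles all three. We derive the integral formula for the conditional p-value, and we need neither conditional limits nor the mean and covariance of the conditioning statistic. A few more lines remove the restriction on instrument strength.

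## 1 Introduction

Mendelian randomization (MR) treats genetic variants as instrumental variables (IV) in order to learn how an exposure affects an outcome. In the two-sample summary-data design, one study reports the associations of the variants with the exposure, and a separate study reports their associations with the outcome. The associations with the exposure can be as small as their standard errors. Tests of the exposure effect should therefore remain valid under weak IV asymptotics (Staiger and Stock, 1997).

This paper concerns the main result of Wang and Kang (2019), their Theorem 1. Building on Choi et al. (2018), they adapted the Anderson-Rubin (AR) test (Anderson and Rubin, 1949), the Kleibergen (K) test (Kleibergen, 2002), and the conditional likelihood ratio (CLR) test (Moreira, 2003) to summary data, and showed that all three have correct asymptotic size. Their proof computes the joint limit law of two vectors $S$ and $R$ and then treats the tests in turn. For the CLR test, it uses without derivation an integral formula for a conditional tail probability, takes a conditional limit, and integrates out the conditioning variable.

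The relevant distribution theory comes from econometrics. The idea of conditioning on $R$ is due to Moreira (2003). The splitting of the AR statistic into two Chi-square pieces, and the fact that CLR interpolates between AR and K, go back to that paper and to Kleibergen (2002, 2005). The integral formula is due to Andrews et al. (2007), who build on Andrews et al. (2006); see also Hillier (2009). Our relation (4) is a rearrangement of the inequality behind that formula. Andrews (2016) showed that the CLR test is a conditional linear combination test, and Londschien (2025) uses a version of our equation (2) with several endogenous variables. In MR, Patel et al. (2020) obtained analogous null limits with estimated genetic factors as instruments.

Our contribution is to base the entire proof on equation (2). Its monotonicity gives both the null law and the continuity of a p-value function that covers all three tests. The theorem then follows from the continuous mapping theorem. The proof uses only textbook probability and relies on no result from the papers above.

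## 2 Setup and Method

### 2.1 Review: The Summary-Data Model

There is a fixed number $L$ of instruments, and $\beta$ denotes the exposure effect. A sample of size $n_1$ provides IV-outcome estimates $\widehat\Gamma\in\mathbb R^L$ and a covariance estimate $\widehat\Sigma_\Gamma$. A sample of size $n_2$ provides IV-exposure estimates $\widehat\gamma\in\mathbb R^L$ and a covariance estimate $\widehat\Sigma_\gamma$. The assumptions are those of Wang and Kang (2019).

**Assumption 1.** The vectors $\widehat\Gamma$ and $\widehat\gamma$ are independent.

**Assumption 2.** $\widehat\Gamma\sim N(\beta\gamma,\Sigma_\Gamma)$ and $\widehat\gamma\sim N(\gamma,\Sigma_\gamma)$.

**Assumption 3.** There are non-random positive-definite matrices $\Sigma_1,\Sigma_2$ such that, in probability,
$$n_1\Sigma_\Gamma\to\Sigma_1,\qquad n_2\Sigma_\gamma\to\Sigma_2,\qquad n_1(\widehat\Sigma_\Gamma-\Sigma_\Gamma)\to0,\qquad n_2(\widehat\Sigma_\gamma-\Sigma_\gamma)\to0 .$$

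**Assumption 4.** $\sqrt{n_2}\,\gamma$ equals a fixed vector $C\in\mathbb R^L$.

The vector $C$ may be zero. The covariance estimates need not be diagonal, and they may depend on $(\widehat\Gamma,\widehat\gamma)$. If $\Sigma_\Gamma$ and $\Sigma_\gamma$ are regarded as random, Assumptions 1 and 2 are read conditionally on them.

### 2.2 Three Tests From One Equation

To test $H_0:\beta=\beta_0$, let
$$S=(\widehat\Sigma_\Gamma+\beta_0^2\widehat\Sigma_\gamma)^{-1/2}(\widehat\Gamma-\beta_0\widehat\gamma),\qquad
R=(\beta_0^2\widehat\Sigma_\Gamma^{-1}+\widehat\Sigma_\gamma^{-1})^{-1/2}(\beta_0\widehat\Sigma_\Gamma^{-1}\widehat\Gamma+\widehat\Sigma_\gamma^{-1}\widehat\gamma),$$
with symmetric square roots. Write $Q_S=S^{\mathsf T}S$, $Q_{SR}=S^{\mathsf T}R$, and $Q_R=R^{\mathsf T}R$. The three test statistics are
$$T_{\rm mrAR}=Q_S,\qquad T_{\rm mrK}=Q_{SR}^2/Q_R,$$
$$T_{\rm mrCLR}=\tfrac12\Big[Q_S-Q_R+\big\{(Q_S+Q_R)^2-4(Q_SQ_R-Q_{SR}^2)\big\}^{1/2}\Big].$$
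Let $F_d$ and $\chi^2_d(1-\alpha)$ be the distribution function and the $1-\alpha$ quantile of $\chi^2_d$, and let $G$ be the gamma function. The p-value of mrCLR is $w(T_{\rm mrCLR};Q_R)$, where
$$w(x;y)=1-\int_0^1F_L\!\left(\frac{x+y}{1+yz^2/x}\right)g(z)\,dz,\qquad
g(z)=\frac{2G(\frac L2)}{\sqrt\pi\,G(\frac{L-1}2)}(1-z^2)^{\frac{L-3}2}. \tag{1}$$
Formula (1) requires $L\ge2$. When $L=1$ the three statistics coincide, and we set $w(x;y)=1-F_1(x)$ and read $\chi^2_0$ as the point mass at zero. A statistic may be given any value on the event that its formula is undefined. The proof shows that this event has vanishing probability.

For $k>0$, $j\ge0$, and $y\in[0,\infty]$, consider the equation
$$\frac kx+\frac j{x+y}=1, \tag{2}$$
where $j/\infty=0$. As $x$ runs over $(0,\infty)$, the left side decreases strictly and continuously from $\infty$ to $0$. So (2) has exactly one positive solution, which we call $t(k,j,y)$. With independent $K_*\sim\chi^2_1$ and $J_*\sim\chi^2_{L-1}$, define
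$$W(x;y)=P\!\left(\frac{K_*}x+\frac{J_*}{x+y}>1\right),\qquad p(k,j,y)=W\big(t(k,j,y);\,y\big). \tag{3}$$
Lemma 1 says that $p$ is a continuous, exact p-value for every $y$, and that the three tests are three choices of $y$.

**Lemma 1.**

(a) *The function $p$ is continuous on $(0,\infty)\times[0,\infty)\times[0,\infty]$. For each $y\in[0,\infty]$, the variable $p(K_*,J_*,y)$ is uniform on $(0,1)$.*

(b) *If $Q_{SR}\neq0$, and $K=Q_{SR}^2/Q_R$ and $J=Q_S-K$, then*
$$p(K,J,0)=1-F_L(T_{\rm mrAR}),\qquad p(K,J,\infty)=1-F_1(T_{\rm mrK}),\qquad p(K,J,Q_R)=w(T_{\rm mrCLR};Q_R).$$

Given Lemma 1, all we need from the MR model is that, in the limit, $S$ is standard Normal and $R$ is nonzero and independent of $S$. This yields the main theorem.

**Theorem 1** (Wang and Kang, 2019). *Let $\alpha\in(0,1)$, and let $n_1,n_2\to\infty$ with $n_1/n_2\to c\in(0,\infty)$. Under Assumptions 1–4 and $H_0:\beta=\beta_0$, each of*
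$$P\big(T_{\rm mrAR}>\chi^2_L(1-\alpha)\big),\qquad P\big(T_{\rm mrK}>\chi^2_1(1-\alpha)\big),\qquad P\big(w(T_{\rm mrCLR};Q_R)<\alpha\big)$$
*converges to $\alpha$.*

The complete proof is in Sections A.1 and A.2 of the Appendix. The earlier complete argument consists of the proof of Wang and Kang (2019) together with the derivation of (1) in Andrews et al. (2007). Ours is simpler in four respects.

1. One argument covers the three tests, and the square root in $T_{\rm mrCLR}$ never enters an inequality.
2. We take the limit of the p-value itself. There is no conditional limit to justify or to integrate, and no critical value function to study.
3. The mean and covariance of the limit of $R$ are never computed.
4. The integral (1) has no role in showing that $p$ is valid or continuous. It appears only as a formula for the probability $W$.

The original proof also needs $w$ to be continuous when it replaces $Q_R$ by its limit, and it leaves this point implicit. Here continuity is proved along with Lemma 1(a).

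### 2.3 Instruments of Any Strength

Lemma 1 includes $y=\infty$ in order to cover mrK. This is also the value that $Q_R$ approaches when the instruments are strong, so the same lemma lets us drop Assumption 4.

**Theorem 2.** *Theorem 1 remains true without Assumption 4, with $\gamma$ an arbitrary non-random vector that may change with $(n_1,n_2)$.*

Suppose Assumption 3 holds along every sequence of values of $\gamma$. Choosing a nearly worst $\gamma$ at each sample size then shows that the convergence to $\alpha$ is uniform over $\gamma\in\mathbb R^L$. Results of this type are known in other IV settings (Mikusheva, 2010; Andrews et al., 2020), and our proof borrows the subsequence device of the latter paper. Theorem 2 is not used in the proof of Theorem 1.

## 3 Summary, Limitations, and Recommendations

The mrAR, mrK, and mrCLR statistics are the solutions of equation (2) at $y=0$, $y=\infty$, and $y=Q_R$. This fact, one covariance calculation, and the continuous mapping theorem prove their size control, with the stated integral for the mrCLR p-value.

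The gain is one of economy. The proof still rests on Moreira's independence argument, and its algebra is known in the forms credited in Section 1. Like the original theorem, it keeps $L$ fixed, requires valid instruments, and gives neither a rate of convergence nor a statement about power.

To validate a variant of these tests, we suggest checking property (5) in the Appendix directly, since nothing else about the model is used. For example, joint asymptotic Normality of the rescaled effect estimates, with the limit given in Section A.2, can replace Assumptions 1 and 2.

## Appendix: Proofs

We use Slutsky's theorem, the continuous mapping theorem, basic properties of the multivariate Normal law, and two further textbook facts.

- **(F1)** If a random variable $T$ has a continuous survival function $H(x)=P(T>x)$, then $H(T)$ is uniform on $(0,1)$.
- **(F2)** If $X_1\sim\chi^2_a$ and $X_2\sim\chi^2_b$ are independent and $a,b>0$, then $X_1+X_2\sim\chi^2_{a+b}$ is independent of $X_1/(X_1+X_2)\sim{\rm Beta}(a/2,b/2)$.

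### A.1 Proof of Lemma 1

(a) The left side of (2) is strictly decreasing in $x$. Hence, for every $x>0$,
$$t(k,j,y)>x\iff\frac kx+\frac j{x+y}>1, \tag{4}$$
and the same holds with both inequalities reversed. The sets $\{t>x\}$ and $\{t<x\}$ are therefore open, so $t$ is continuous.

Since $K_*$ has a density and is independent of $J_*$, the event $K_*/x+J_*/(x+y)=1$ has probability zero for each $(x,y)$. Bounded convergence, applied to the indicator of the event in (3), shows that $W$ is continuous on $(0,\infty)\times[0,\infty]$. Thus $p$ is continuous. By (4), $W(\cdot\,;y)$ is the survival function of $t(K_*,J_*,y)$, so (F1) gives uniformity.

(b) We have $t(K,J,0)=K+J=T_{\rm mrAR}$ and $t(K,J,\infty)=K=T_{\rm mrK}$. Also $W(\cdot\,;0)=1-F_L$ and $W(\cdot\,;\infty)=1-F_1$. This proves the first two identities.

At $(k,j,y)=(K,J,Q_R)$, clearing denominators turns (2) into
$$x^2-(Q_S-Q_R)\,x-Q_{SR}^2=0,$$
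whose positive root is $T_{\rm mrCLR}$. It remains to check that $W=w$ for finite $y$, which is immediate if $L=1$. If $L\ge2$, put $Q=K_*+J_*$ and $Z=(K_*/Q)^{1/2}$. By (F2), $Q\sim\chi^2_L$ is independent of $Z$, and $Z^2\sim{\rm Beta}(\frac12,\frac{L-1}2)$, so $Z$ has density $g$. Now
$$\frac{K_*}x+\frac{J_*}{x+y}=Q\,\frac{1+yZ^2/x}{x+y}.$$
Integrating first over $Q$ and then over $Z$ in (3) gives (1). ∎

### A.2 Proof of Theorem 1

*Step 1.* We show that
$$(S,R)\xrightarrow{d}(S_\infty,R_\infty),\quad\text{where } S_\infty\sim N(0,I_L),\quad S_\infty\perp R_\infty,\quad P(R_\infty=0)=0. \tag{5}$$
Put $A=\Sigma_1/c$ and $B=\Sigma_2$. Assumptions 1–4, $H_0$, and Slutsky's theorem give
$$\big(\sqrt{n_2}\,\widehat\Gamma,\ \sqrt{n_2}\,\widehat\gamma,\ n_2\widehat\Sigma_\Gamma,\ n_2\widehat\Sigma_\gamma\big)\xrightarrow{d}(U,V,A,B),$$
with $U\sim N(\beta_0C,A)$ and $V\sim N(C,B)$ independent. (If $\Sigma_\Gamma,\Sigma_\gamma$ are random, first apply bounded convergence to the conditional characteristic function of the first two entries.)

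This rescaling leaves $S$ and $R$ unchanged, and their formulas are continuous wherever the two matrices are positive definite. So $(S,R)$ converges in distribution to
$$S_\infty=(A+\beta_0^2B)^{-1/2}(U-\beta_0V),\qquad R_\infty=\Omega^{-1/2}(\beta_0A^{-1}U+B^{-1}V),$$
where $\Omega=\beta_0^2A^{-1}+B^{-1}$. Here $S_\infty\sim N(0,I_L)$. The vector $R_\infty$ has a density, because $V$ has one and is independent of $U$. The two vectors are jointly Normal, and they are independent because
$${\rm Cov}\big(U-\beta_0V,\ \beta_0A^{-1}U+B^{-1}V\big)=\beta_0I_L-\beta_0I_L=0.$$

*Step 2.* Let $y(r)$ be any one of the three functions $0$, $\infty$, and $\|r\|^2$. On the open set $\{(s,r):s^{\mathsf T}r\ne0\}$, define
$$\phi(s,r)=p\big(k,\ \|s\|^2-k,\ y(r)\big),\qquad k=(s^{\mathsf T}r)^2/\|r\|^2.$$
By Lemma 1, $\phi$ is continuous, and $\phi(S,R)<\alpha$ is the rejection event of mrAR, mrK, or mrCLR, respectively.

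Fix $r\neq0$ and take an orthonormal basis whose first vector is $r/\|r\|$. In this basis the coordinates of $S_\infty$ are independent standard Normal variables. At $s=S_\infty$, the quantity $k$ is the square of the first coordinate, and $\|s\|^2-k$ is the sum of squares of the others. This pair has the law of $(K_*,J_*)$. So $S_\infty^{\mathsf T}r\ne0$ almost surely, and $\phi(S_\infty,r)$ is uniform by Lemma 1(a).

By (5) and Fubini's theorem, both statements remain true with $R_\infty$ in place of $r$. Hence $(S,R)$ lies in the open domain of $\phi$ with probability tending to one, and the continuous mapping theorem gives $\phi(S,R)\xrightarrow{d}{\rm Unif}(0,1)$. Therefore $P(\phi(S,R)<\alpha)\to\alpha$. ∎

### A.3 Proof of Theorem 2

Put $m=\sqrt{n_2}\,\gamma$ and $\lambda=1/(1+\|m\|)$. It suffices to show that every subsequence has a further subsequence along which the rejection probabilities tend to $\alpha$. By compactness, we may thus assume that $(\lambda,\lambda m)\to(\lambda_*,m_*)$, where $\lambda_*+\|m_*\|=1$.

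The centered estimates $\widehat\Gamma-\beta_0\gamma$ and $\widehat\gamma-\gamma$ satisfy Assumptions 1–4 with $C=0$. They produce the same $S$, and a vector $R^0$ in place of $R$. Step 1 above gives $(S,R^0)\xrightarrow{d}(S_\infty,R_\infty)$. By linearity,
$$R=R^0+\widehat\Omega^{1/2}m,\qquad \widehat\Omega=\beta_0^2(n_2\widehat\Sigma_\Gamma)^{-1}+(n_2\widehat\Sigma_\gamma)^{-1}\xrightarrow{p}\Omega .$$
Hence $(S,\lambda R)\xrightarrow{d}(S_\infty,R_*)$, where $R_*=\lambda_*R_\infty+\Omega^{1/2}m_*$ is independent of $S_\infty$. The vector $R_*$ is almost surely nonzero: it has a density if $\lambda_*>0$, and it is a nonzero constant if $\lambda_*=0$.

Replacing $R$ by $\lambda R$ changes neither $K$ nor $J$, and $Q_R=\|\lambda R\|^2/\lambda^2$. The map $(r,\lambda)\mapsto\|r\|^2/\lambda^2\in(0,\infty]$ is continuous for $r\ne0$ and $\lambda\ge0$. So each p-value is a continuous function of $(S,\lambda R,\lambda)$ wherever $Q_{SR}\neq0$. Step 2 now applies with $R_*$ in place of $R_\infty$ and with $y(r)$ equal to $0$, $\infty$, or $\|r\|^2/\lambda_*^2$. Each p-value therefore has a uniform limit. ∎
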